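# Linear Programs with Capacities on the Answers of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program whose variables are the answers of a conjunctive query can be factorized along a hypertree decomposition. We ask what remains of this when each answer must have weight at most one. We fix a join query, let programs use the marginals of the weights on its atoms, and study the smallest linear system that can replace the answer variables in all such programs. Decompositions with two bags can still be exploited, by means of sorting networks. This is optimal up to a logarithmic factor whenever the answer set is a Cartesian product. On every database, the number of inequalities needed is at least the square root of the number of answers, up to logarithmic factors. The worst-case size is quasilinear exactly when the query has at most two maximal atoms, and we determine its exponent for every Berge-acyclic query. All lower bounds are unconditional. As an application, for fixed $k\ge2$, the polytope of degree sequences of $k$-uniform hypergraphs on $n$ vertices has extension complexity $n^{\lceil k/2\rceil}$ up to logarithmic factors.

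## 1. Introduction

Capelli, Crosetti, Niehren and Ramon [CCNR24] introduced the language LP(CQ), whose programs optimize over nonnegative weightings of the answers of conjunctive queries. The natural interpretation of a program has one variable per answer. Their factorized interpretation has size $O(N^{w})$ on a database of size $N$, given compatible decompositions of fractional hypertree width $w$.

One simple constraint defeats this method:

$$\forall \mathbf y{:}Q(\mathbf y).\ \ \mathbf{weight}_{\mathbf x:\,\mathbf x\doteq\mathbf y}(Q)\le 1. \tag{Cap}$$

It appears whenever a program relaxes the choice of a *set* of answers. It is also the constraint used in the #P-hardness proof of [CCNR24, Section 5.2]. A decomposition compatible with (Cap) has a bag containing all variables, so the factorized interpretation saves nothing. We ask whether another interpretation can save something, and how much.

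We consider a fixed join query $Q$ and programs in which every weight expression outside (Cap) fixes variables of a single atom. We seek a linear system that replaces the answer variables and (Cap) exactly. It may depend arbitrarily on $Q$ and the database, but not on the objective or the other constraints. Its size is its number of inequalities. A *split* is a pair of sets of variables, called bags, such that every atom lies in one of them. Our results are the following.

1. Every split gives a system of size $O(s\log s)$, where $s$ is the total size of the projections of the answer set on the two bags (Theorem 4.2).
2. If the answer set is a Cartesian product, the best split is optimal up to this logarithm (Corollary 5.3).
3. On **every** database with answer set $A\neq\emptyset$, the size is at least $\sqrt{|A|}/\operatorname{polylog}|A|$ (Corollary 5.4).
4. The worst-case size is $O(N\log N)$ if $Q$ has at most two maximal atoms, and $\Omega(N^{g/(g-1)})$ if it has $g\ge3$ (Theorem 5.6).
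5. For Berge-acyclic $Q$, the worst-case size is $N^{\mathrm{sw}(Q)}$ up to logarithmic factors, for an explicit rational number $\mathrm{sw}(Q)$ (Theorem 5.7).

The upper bounds are short applications of sorting networks. The main work is in the lower bounds, which hold for arbitrary positive capacities. Capacities create faces on which the answers obey linear equations that do not occur in the query. We choose equations that define an intersecting code, and prove that such a face needs a constant fraction of an inequality per codeword.

### 1.1. A Concrete Example

Let $Q=R(x)\wedge S(y)\wedge T(z)$, where the tables list $n$ factories, $n$ warehouses and $n$ buyers. An answer is a route, and its weight is the quantity sent along it. The program constrains the total quantity handled at each site.

The natural interpretation has $n^3$ variables. Without capacities, the factorized interpretation has size $O(n)$, since it only has to say that the three totals agree. Now let each route carry at most one unit. The split $(\{x,y\},\{z\})$ gives size $O(n^2\log n)$, and we prove that $\Omega(n^2)$ is necessary. The lower bound comes from numbering the sites and considering the routes with $x+y=z$.

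### 1.2. Related Work

The closest database results concern running time. Abo Khamis et al. [ACM+20] evaluate queries with additive inequalities using relaxed tree decompositions and degree partitioning. Splits correspond to their decompositions for one inequality involving all variables. They show optimality for some queries under the $k$-SUM hypothesis. Carmeli et al. [CTG+23] show, under fine-grained hypotheses, that having at most two maximal atoms characterizes quasilinear selection by sum of weights for self-join-free queries. Theorem 5.6 finds the same boundary for linear programs, without hypotheses.

Known unconditional lower bounds for treewidth-based linear programs [AFH+19, FMP22] and for circuits representing joins [FKZ24, BV26] grow with a width of the underlying graph or query. They give nothing superlinear for acyclic queries, where our exponents are already unbounded.

Section 4 uses Goemans' sorting network formulation of the permutahedron [Goe15] and its generalization by Kaibel and Pashkovich [KP11]. Our lower bound uses Yannakakis' factorization [Yan91] and Fiorini's hyperplane separation argument, see [Rot17]. Cutting a set into spread pieces follows the pattern of [GLM+16, KMR17], with linear forms in place of coordinates. Intersecting codes were studied by Cohen and Lempel [CL85], and our choice of codes was suggested by the treewidth of MDS codes [KT12]. Liu [Liu13] used faces of the degree sequence polytope to study its lattice points. We know of no earlier determination of the exponent of its extension complexity for $k\ge3$.

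### 1.3. Organization of the paper

Sections 2 and 3 give the definitions. Section 4 constructs the interpretation for a split. Section 5 derives the lower bounds from a theorem on codes, whose proof is postponed to Section 6. Section 7 gives applications.

## 2. Preliminaries

We write $t_+=\max(t,0)$ and $x(B)=\sum_{v\in B}x_v$. The set of restrictions to $B$ of the members of $A$ is $A_{|B}$.

### 2.1. Conjunctive Queries

A *join query* $Q$ is a quantifier-free conjunction of relational atoms of positive arity whose arguments are variables. Relation symbols may repeat. Let $V$ be its set of variables, $k=|V|$, and $E$ the family of variable sets of its atoms. The *maximal atoms* are the inclusion-maximal members of $E$. The query is *Berge-acyclic* if the incidence graph between $V$ and $E$ is a forest.

A database $\mathbb D$ has a domain $D$, and its size is its number of tuples. The answer set is $A=\llbracket Q\rrbracket^{\mathbb D}\subseteq D^V$. On databases of size $N$ we have $|A|\le N^{\mathsf{AGM}(Q)}$, where $\mathsf{AGM}(Q)$ is the fractional edge cover number [AGM13]. Constants in asymptotic notation may depend on $Q$.

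A *split* is a pair $(B_1,B_2)$ of subsets of $V$ such that each $e\in E$ is contained in $B_1$ or in $B_2$. For every split, $B_1\cup B_2=V$ and $A=A_{|B_1}\bowtie A_{|B_2}$.

### 2.2. Linear Programs

A *formulation* of a polytope $Z$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $Z$. The *extension complexity* $\operatorname{xc}(Z)$ is the least number of inequalities in a formulation, counting sign constraints. It does not increase on passing to a face or an affine image, and it is subadditive under Minkowski sums.

**Lemma 2.1** ([Yan91]). *Suppose that $Z$ has a formulation with $r$ inequalities. One can assign a vector $b(z)\in\mathbb R_{\ge0}^r$ to each $z\in Z$, and a vector $y(f)\in\mathbb R_{\ge0}^r$ to each linear form $f$ with $\min_Zf=0$, so that $f(z)=\langle y(f),b(z)\rangle$.*

Here $b(z)$ lists the slacks at a solution projecting to $z$, and $y(f)$ lists optimal dual multipliers.

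## 3. Linear Programs with Capacities

For $\alpha\in A$, let $\mu(\alpha)$ be the 0/1 vector indexed by the pairs $(e,\beta)$ with $e\in E$ and $\beta\in A_{|e}$, whose ones are at the pairs $(e,\alpha_{|e})$. For $P\subseteq A$ and capacities $u:A\to\mathbb R_{>0}$, put

$$Z_u(P)=\Big\{\sum_{\alpha\in P}\omega(\alpha)\mu(\alpha)\ :\ 0\le\omega(\alpha)\le u(\alpha)\Big\}.$$

We omit $u$ when it is constantly one. The coordinate $\nu_{e,\beta}$ of a point of $Z(A)$ is the total weight of the answers extending $\beta$. A weight expression that fixes some variables of $e$ is a sum of such coordinates.

Once its quantifiers are unfolded, a *capacitated program* consists of (Cap), a linear objective in the $\nu_{e,\beta}$, and linear constraints on them. A system $\Sigma$ in the $\nu_{e,\beta}$ and auxiliary variables is *sound* for $Q$ and $\mathbb D$ if replacing the answer variables and (Cap) by $\Sigma$ preserves the optimal value of every capacitated program. Infeasible programs have value $-\infty$.

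**Lemma 3.1.** *A system is sound if and only if it is a formulation of $Z(A)$.*

*Proof.* A formulation preserves the feasible vectors $\nu$. Conversely, the program with objective $0$ and constraints $\nu=z$ is feasible exactly when $z\in Z(A)$. ∎

We therefore study $\operatorname{xc}(Z(A))$. The next lemma shows what capacities change. Without them, a face can only be cut out by a form that has constant sign on the answers.

**Lemma 3.2.** *Let $f_1,\dots,f_j$ be linear forms, and let $P$ be the set of $\alpha\in A$ such that all of them vanish at $\mu(\alpha)$. Then $\operatorname{xc}(Z_u(P))\le\operatorname{xc}(Z_u(A))$.*

*Proof.* Since $A$ is finite, some linear combination $f$ of the $f_i$ vanishes at $\mu(\alpha)$ exactly for $\alpha\in P$. A weighting minimizes $f$ if and only if it equals $u(\alpha)$ where $f(\mu(\alpha))<0$ and equals $0$ where $f(\mu(\alpha))>0$. The corresponding face is a translate of $Z_u(P)$. ∎

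## 4. Factorizing Capacitated Programs

### 4.1. Row and column sums

**Lemma 4.1.** *The polytope of row and column sums of matrices in $[0,1]^{p\times q}$ has a formulation with $O((p+q)\log(p+q))$ variables and constraints.*

*Proof.* For a graph $H$, let $\mathcal O(H)$ be the set of vertex loads obtained by dividing one unit on each edge between its two ends. By the max-flow min-cut theorem, $z\in\mathcal O(H)$ if and only if $z(U)$ is at least the number of edges inside $U$ for every vertex set $U$, with equality for the whole set. Our polytope is the image of $\mathcal O(K_{p,q})$ under $(r,s)\mapsto(r,p\mathbf 1-s)$. Moreover, $\mathcal O(K_n)$ is the convex hull of the permutations of $\rho_n=(0,1,\dots,n-1)$ [Rad52].

Let $r'\in\mathbb R^p$ and $s'\in\mathbb R^q$ be nondecreasing, with prefix sums $R_i$ and $S_j$. Then $(r',s')\in\mathcal O(K_{p,q})$ if and only if $R_i+S_j\ge ij$ for all $0\le i\le p$ and $0\le j\le q$, with equality at $(p,q)$. Since $ij=\binom{i+j}2-\binom i2-\binom j2$, we obtain

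$$(r',s')\in\mathcal O(K_{p,q})\iff(r'+\rho_p,\ s'+\rho_q)\in\mathcal O(K_{p+q}). \tag{1}$$

Take sorting networks with $O(n\log n)$ comparators on $n$ wires [AKS83]. Following [Goe15], replace a comparator with inputs $a,b$ and outputs $a',b'$ by

$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.$$

Write $x\rightsquigarrow x'$ if the resulting system has a solution with input $x$ and output $x'$. This holds when $x'$ is the sorted version of $x$. Conversely, $x\rightsquigarrow x'$ implies that $x$ is a convex combination of permutations of $x'$, because this is true at each comparator. By convexity, $x\in\mathcal O(K_n)$ if and only if $x\rightsquigarrow\rho_n$.

The formulation is

$$r\rightsquigarrow r',\qquad s\rightsquigarrow s',\qquad r',s'\text{ nondecreasing},\qquad(r'+\rho_p,s'+\rho_q)\rightsquigarrow\rho_{p+q}.$$

It describes $\mathcal O(K_{p,q})$ by (1), since that polytope is convex and invariant under permutations within each side. ∎

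### 4.2. The interpretation of a split

**Theorem 4.2.** *Let $(B_1,B_2)$ be a split and let $A=A_1\bowtie A_2$ be nonempty, with $A_i\subseteq D^{B_i}$. Put $s=|A_1|+|A_2|$. Then $Z(A)$ has a formulation with $O(s\log s)$ variables and constraints.*

*Proof.* Group $A$ by restriction to $B_1\cap B_2$. Each group is the product of a subset of $A_1$ and a subset of $A_2$, and different groups use disjoint subsets. A weighting bounded by one is thus a family of unrelated matrices with entries in $[0,1]$. Its marginals on $B_1$ and $B_2$ are their row and column sums. Apply Lemma 4.1 to each group. Every $e\in E$ lies in a bag, so every $\nu_{e,\beta}$ is a sum of these marginals. ∎

The weights of the answers in a group can be recovered from its row and column sums by one flow computation.

The construction also handles capacities $u(\alpha)=u_1(\alpha_{|B_1})u_2(\alpha_{|B_2})$ whose factors are positive $b$-bit integers. Let $A^{ij}$ consist of the answers for which bit $i$ of $u_1$ and bit $j$ of $u_2$ are set. Then $Z_u(A)=\sum_{i,j}2^{i+j}Z(A^{ij})$, which gives size $O(b^2s\log s)$.

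## 5. The Size of Sound Interpretations

### 5.1. Intersecting codes

A *code* is a subspace $C\subseteq\bigoplus_{v\in V}\mathbb Q^{m_v}$, where $m_v\ge0$. It is *intersecting* if, for every split, the restriction to one of the two bags is injective on $C$. A *labeling* is a family of maps $h_v:D\to\mathbb Z^{m_v}$. We write $h(\alpha)=(h_v(\alpha(v)))_{v\in V}$.

**Theorem 5.1.** *For every intersecting code $C$ there is $\gamma>0$, depending only on $C$ and $E$, such that for all finite $A\subseteq D^V$, all positive capacities $u$ and all labelings $h$,*
$$\operatorname{xc}(Z_u(A))\ge\gamma\,|h(A)\cap C|.$$

The proof is in Section 6. In the example of Section 1.1, the plane $x+y=z$ is intersecting, since every split has a bag with at least two variables. It contains $\Omega(n^2)$ labeled answers.

### 5.2. Bounds for a given database

Fix an order $v_1,\dots,v_k$ of $V$. A nonempty set $A'\subseteq D^V$ is a *tree of type* $\mathbf n=(n_v)_{v\in V}$ if, for each $i$, every member of $A'_{|\{v_1,\dots,v_{i-1}\}}$ has exactly $n_{v_i}$ extensions in $A'_{|\{v_1,\dots,v_i\}}$. Put

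$$\tau(\mathbf n)=\min_{\text{splits }(B_1,B_2)}\ \max_{i=1,2}\ \prod_{v\in B_i}n_v.$$

**Theorem 5.2.** *If $A$ contains a tree of type $\mathbf n$, then $\operatorname{xc}(Z_u(A))=\Omega(\tau(\mathbf n))$ for all positive capacities $u$. The constant depends only on $E$.*

*Proof.* Let $\tau=\tau(\mathbf n)$ and $\mathcal H=\{B\subseteq V:\prod_{v\in B}n_v\ge\tau\}$. This family contains $V$ and a bag of every split. There are finitely many possible families, so constants may depend on $\mathcal H$.

The rational cone
$$\{(x,y)\in\mathbb R_{\ge0}^V\times\mathbb R_{\ge0}\ :\ x(B)\ge y\text{ for all }B\in\mathcal H\}$$
has finitely many integer generators $(m^j,d^j)$. It contains $((\ln n_v)_v,\ln\tau)$. Hence there are reals $M_j\ge1$ with
$$n_v=\prod_jM_j^{m^j_v},\qquad\tau=\prod_jM_j^{d^j}.$$

Let $C_j\subseteq\bigoplus_v\mathbb Q^{m^j_v}$ consist of the evaluations at $1,\dots,m^j(V)$ of the polynomials of degree less than $d^j$. Such a polynomial is determined by the coordinates of any $B\in\mathcal H$, since $m^j(B)\ge d^j$. Therefore $C=\bigoplus_jC_j$ is an intersecting code with $m_v=\sum_jm^j_v$. It depends only on $\mathcal H$.

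Let $L_v=\prod_j(\mathbb Z\cap[-M_j,M_j])^{m^j_v}$, so that $|L_v|\le3^{m_v}n_v$. For a small constant $\eta>0$, the polynomials with integer coefficients of absolute value at most $\eta M_j$ have all their evaluations in $[-M_j,M_j]$. Thus $\prod_vL_v$ contains at least $\prod_j(\eta M_j)^{d^j}=\Omega(\tau)$ points of $C$.

Choose all labels $h_v(a)\in L_v$ uniformly and independently, and fix $c\in\prod_vL_v$. Descend the tree, choosing at the level of $v$ an extension labeled $c_v$. There are $n_v$ distinct candidates, whose labels are independent of the earlier levels. So this step succeeds with probability at least $1-\exp(-3^{-m_v})$. Hence $c\in h(A)$ with probability $\Omega(1)$, and some labeling has $|h(A)\cap C|=\Omega(\tau)$. Apply Theorem 5.1. ∎

A Cartesian product is a tree, so Theorems 4.2 and 5.2 give the following.

**Corollary 5.3.** *If $A=\prod_vD_v$ with $|D_v|=n_v\ge1$, and $\tau=\tau(\mathbf n)$, then $\operatorname{xc}(Z(A))$ is $\Omega(\tau)$ and $O(\tau\log2\tau)$.*

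**Corollary 5.4.** *For every database with $A\ne\emptyset$ and all positive capacities,*
$$\operatorname{xc}(Z_u(A))=\Omega\Big(\sqrt{|A|\big/(1+\ln|A|)^{k-1}}\Big).$$

*Proof.* The bags of a split cover $V$, so $\tau(\mathbf n)^2\ge\prod_vn_v$. It suffices to find in any nonempty $A\subseteq D^V$ a tree with at least $|A|/(1+\ln|A|)^{k-1}$ elements.

This is trivial for $k=1$. Otherwise, order the restrictions to the first $k-1$ variables by their numbers of extensions $a_1\ge a_2\ge\cdots$. These numbers sum to $|A|$, so some $j$ satisfies $ja_j\ge|A|/(1+\ln|A|)$. By induction, find a tree among the first $j$ restrictions. Keep $a_j$ extensions of each of its members. ∎

Theorems 5.1 and 5.2 and Corollary 5.4 use only that $A$ is finite and that $E$ covers $V$. So Corollary 5.4 also holds for queries with quantifiers, and when weight expressions may fix only one variable.

### 5.3. Bounds in the worst case

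Let $\operatorname{xc}_Q(N)$ be the maximum of $\operatorname{xc}(Z(A))$ over databases of size at most $N$.

**Lemma 5.5.** *Let $S\subseteq\bigoplus_v\mathbb Q^{m_v}$ be a subspace, and let $m\ge1$ and $d\ge0$ be integers. Suppose that $\dim S_{|e}\le m$ for all $e\in E$, and that every split has a bag $B$ with $\dim S_{|B}\ge d$. Then $\operatorname{xc}_Q(N)=\Omega(N^{d/m})$.*

*Proof.* A generic $d$-dimensional subspace $C\subseteq S$ meets trivially the kernel of each restriction of rank at least $d$. Such a $C$ is intersecting.

For each integer point $s\in S$ with entries in $[-M,M]$, define $\alpha_s(v)=(v,s_v)$. For each atom $R(\mathbf x)$, insert $\alpha_s(\mathbf x)$ into $R$. The database has $O(M^m)$ tuples, and every $\alpha_s$ is an answer. Set $h_v((v,a))=a$, and let $h_v$ vanish on the other values. Then $|h(A)\cap C|=\Omega(M^d)$. Apply Theorem 5.1 with $M$ a small constant times $N^{1/m}$. ∎

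**Theorem 5.6.** *Let $Q$ be a join query with $g$ maximal atoms.*

1. *$\operatorname{xc}_Q(N)$ is $\Omega(N^{\mathsf{AGM}(Q)/2})$ and $O(N^{\mathsf{AGM}(Q)})$.*
2. *If $g\le2$, then $\operatorname{xc}_Q(N)=O(N\log N)$.*
3. *If $g\ge3$, then $\operatorname{xc}_Q(N)=\Omega(N^{g/(g-1)})$.*

*Proof.* (1) The natural interpretation gives the upper bound. By duality there is a rational $x\ge0$ with $x(e)\le1$ for all $e$ and $x(V)=\mathsf{AGM}(Q)$. Choose $m$ so that all $m_v=mx_v$ are even integers. Apply Lemma 5.5 to the full space, with $d=m\,x(V)/2$.

(2) Apply Theorem 4.2 with the maximal atoms as bags.

(3) Index the coordinates of $\mathbb Q^g$ by the maximal atoms. Let $S$ be its image under the map that gives the variable $v$ the coordinates $f$ with $v\notin f$. Then $\dim S_{|B}$ is the number of maximal atoms that do not contain $B$. This is at most $g-1$ for $B\in E$. In every split, some bag contains two maximal atoms, and for that bag the dimension is $g$. ∎

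Thus a class of join queries has a bounded worst-case exponent under (Cap) exactly when its fractional edge cover number is bounded. Bounded hypertree width no longer suffices.

### 5.4. Berge-acyclic queries

For $x\in[0,1]^V$ and $U\subseteq V$, define

$$c_e=(x(e)-1)_+,\qquad\operatorname{cost}_x(U)=x(U)-\sum_{e\in E,\ e\subseteq U}c_e.$$

The *split width* of a Berge-acyclic query is

$$\mathrm{sw}(Q)=\max_{x\in[0,1]^V}\ \min_{\text{splits }(B_1,B_2)}\ \max_{i=1,2}\ \operatorname{cost}_x(B_i).$$

The function being maximized is continuous and piecewise affine with rational coefficients. So the maximum is attained at a rational point.

**Theorem 5.7.** *If $Q$ is Berge-acyclic, then $\operatorname{xc}_Q(N)$ is $\Omega(N^{\mathrm{sw}(Q)})$ and $O(N^{\mathrm{sw}(Q)}\log^{k+1}N)$.*

*Proof.* Given $U$, consider the incidence forest between $U$ and the sets $e\subseteq U$. Root each component at a variable, and let $v(e)$ be the parent of $e$. Each nonroot variable is the child of exactly one $e$, so

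$$\operatorname{cost}_x(U)=\sum_{\text{roots }v}x_v+\sum_{e\subseteq U}\big(\min\{1,x(e)\}-x_{v(e)}\big)\ \ge\ 0. \tag{2}$$

*Upper bound.* The degree of a value $a$ at $v$ is $\max_{e\ni v}|\{\beta\in A_{|e}:\beta(v)=a\}|$. Let $D_v^i$ contain the values whose degree at $v$ lies in $[2^i,2^{i+1})$, for $0\le i\le\log_2N$. Then $|D_v^i|\le|E|N/2^i$. The sets $A'=A\cap\prod_vD_v^{i_v}$ partition $A$ into $O(\log^kN)$ parts.

Fix a part and put $x_v=1-\log_N2^{i_v}$. The variable $v$ takes $O(N^{x_v})$ values, each of degree $O(N^{1-x_v})$. Given the value of $v(e)$, there are therefore $O(N^{\min\{1,x(e)\}-x_{v(e)}})$ choices on $e$. By (2), $|A'_{|U}|=O(N^{\operatorname{cost}_x(U)})$.

Choose the best split for $x$. The part $A'$ is the join of its projections on the bags, so Theorem 4.2 gives $\operatorname{xc}(Z(A'))=O(N^{\mathrm{sw}(Q)}\log N)$. Finally, $Z(A)$ is the Minkowski sum of the $Z(A')$.

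*Lower bound.* Take a rational maximizer $x$ and an integer $m\ge1$ such that all $m_v=mx_v$ are integers. Form a matrix $\Gamma$ with $m_v$ columns for each $v$ and $mc_e$ rows for each $e$. An entry is free if $v\in e$, and zero otherwise. Give the free entries rational values so that no minor vanishes unless it vanishes identically. By König's theorem, the rank of a submatrix is then the least number of rows and columns that cover its free entries.

Let $\Gamma_B$ consist of the columns of the variables outside $B$. Each $U\supseteq B$ gives a cover of $\Gamma_B$, made of the columns of $U\setminus B$ and the rows of all $e\not\subseteq U$. Every cover contains one of these: add to $B$ the variables all of whose columns it uses. Put $\operatorname{cost}^*(B)=\min_{U\supseteq B}\operatorname{cost}_x(U)$. Then

$$\operatorname{rank}\Gamma_B=m\Big(\sum_ec_e-x(B)+\operatorname{cost}^*(B)\Big),$$

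and hence

$$\dim\ker\Gamma_B=m\Big(x(V)-\sum_ec_e-\operatorname{cost}^*(B)\Big).$$

By (2), $\operatorname{cost}^*(\emptyset)=0$. So $S=\ker\Gamma$ satisfies

$$\dim S_{|B}=\dim\ker\Gamma_\emptyset-\dim\ker\Gamma_B=m\operatorname{cost}^*(B).$$

For $e\in E$ we have $\operatorname{cost}^*(e)\le x(e)-c_e\le1$. Enlarging the bags of a split gives a split, so every split has a bag with $\operatorname{cost}^*(B)\ge\mathrm{sw}(Q)$. Apply Lemma 5.5 with the integer $d=m\,\mathrm{sw}(Q)$. ∎

## 6. Integer Points of Intersecting Codes

We now prove Theorem 5.1. We construct a nonnegative function $F$ on a torus, which yields a family of valid inequalities. We then construct a test function that correlates with these inequalities by a constant per codeword. Its correlation with each term of a nonnegative factorization will be bounded by a constant in total.

The case $C=0$ is trivial, since $Z_u(A)$ needs an inequality when $A\neq\emptyset$. So let $d=\dim C\ge1$. Choose a lattice basis to identify the integer points of $C$ with $\mathbb Z^d$. Restriction to $e\in E$ becomes an integer matrix $\pi_e$.

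Call $G\subseteq E$ *full* if the matrices $\pi_e$ with $e\in G$ have no common nonzero kernel vector. Since $C$ is intersecting, for every $G$ either $G$ or $E\setminus G$ is full. In particular, $E$ is full. Taking left inverses and clearing denominators gives an integer $\Delta\ge1$ and integer matrices $W_{G,e}$ with

$$\sum_{e\in G}W_{G,e}\,\pi_e=\Delta\cdot\mathrm{Id}\qquad\text{for every full }G. \tag{3}$$

Fix a prime $p$ that does not divide $\Delta$.

### 6.1. A nonnegative function on a torus

Let $\mathbb T=\mathbb R/\mathbb Z$, $J=2d^2$, $I=E\times\{1,\dots,J\}$ and $\mathbb G=\mathbb T^{d\times I}$. A matrix $X\in\mathbb G$ consists of blocks $X^e\in\mathbb T^{d\times J}$ for $e\in E$. For a matrix over $\mathbb T$, let $\|\cdot\|$ be the largest distance from an entry to zero. All integrals use uniform probability measures.

Let $\mathcal N$ be the finite set of $z\in\mathbb G$ such that $pz=0$, exactly one block $z^e$ is nonzero, and $\pi_ez^e\ne0$ for that block.

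**Lemma 6.1.** *There is a continuous $F:\mathbb G\to\mathbb R_{\ge0}$ of the form $F(X)=\sum_{e\in E}F_e(\pi_eX)$ such that $F(0)=1$ and $F$ vanishes on $\mathcal N$.*

*Proof.* By (3), there is $\kappa>0$ such that
$$\|\Delta\pi_eY\|\le\kappa\max_{f\in G}\|\pi_fY\|$$
for all $e$, all full $G$ and all $Y\in\mathbb T^{d\times J}$. Define
$$\varphi_e(Y)=\min\{1,(2p\|\Delta\pi_eY\|-1)_+\},\qquad\psi_e(Y)=\min\{1,2p\kappa\|\pi_eY\|\},$$
and
$$F(X)=1-\sum_e\varphi_e(X^e)+\sum_{\{e,e'\}}\ \sum_{f\in E}\psi_f(X^e)\psi_f(X^{e'}),$$
where $\{e,e'\}$ ranges over the two-element subsets of $E$.

Each term depends on a single $\pi_fX$, and $F(0)=1$. Let $z\in\mathcal N$ have nonzero block $z^e$. Then $\Delta\pi_ez^e$ is nonzero and annihilated by $p$, so its norm is at least $1/p$. Thus $\varphi_e(z^e)=1$ and $F(z)=0$.

It remains to show that $F\ge0$. Suppose that $\varphi_e(X^e)>0$. By the choice of $\kappa$, the set $G_e=\{f:\psi_f(X^e)=1\}$ meets every full set. Its complement is then not full, so $G_e$ is full. Hence any two such sets $G_e$ and $G_{e'}$ intersect. If exactly $n$ indices $e$ have $\varphi_e(X^e)>0$, we get
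$$F(X)\ge1-n+\binom n2=\frac{(n-1)(n-2)}2\ge0.\qquad∎$$

The last step is a clique inequality of the Boolean quadric polytope [Pad89].

### 6.2. The test function

Let $\Phi$ be a product of Fejér kernels on $\mathbb G$. It is a nonnegative trigonometric polynomial of integral one. As its order grows, $\int\Phi(X-z)F(X)\,dX$ tends to $F(z)$. We can therefore fix the order so that
$$\int\Big(\Phi(X)-\sum_{z\in\mathcal N}\Phi(X-z)\Big)F(X)\,dX\ge\frac12.$$
Put $F_{\max}=\max F$, $\delta=1/(4F_{\max})$ and
$$\Psi(X)=\Phi(X)-\sum_{z\in\mathcal N}\Phi(X-z)-\delta.$$
Then
$$\int\Psi F\ge\frac14. \tag{4}$$

Write $\Phi=\sum_{\xi\in\Xi}\hat\Phi(\xi)\chi_\xi$, where $\Xi\subseteq\mathbb Z^{I\times d}$ is finite and $\chi_\xi(X)=\exp(2\pi\mathrm i\operatorname{tr}(\xi X))$. We have $|\hat\Phi(\xi)|\le1$. Set
$$\varepsilon=\frac{\delta}{2|\Xi|},\qquad K=\Big(\frac{|\Xi|}{\varepsilon^2}\Big)^{2d}.$$
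All these objects depend only on $C$ and $E$.

A column $a\in\mathbb Z^d$ and a row $\theta\in\mathbb T^I$ give a matrix $a\theta\in\mathbb G$. For finite $S\subseteq\mathbb Z^d$, define
$$\mathcal R(S)=\int_{\mathbb T^I}\int_{\mathbb G}\Big(\sum_{a\in S}\Psi(a\theta+X)\Big)_+dX\,d\theta.$$
Our aim is to bound $\mathcal R(S)$ independently of $S$.

### 6.3. Spread sets

A nonempty finite $T\subseteq\mathbb Z^d$ is *$\sigma$-spread* if there is a nonzero $w\in\mathbb Z^d$ with the following property: every rational linear form that is nonzero at $w$ takes each value on at most $\sigma|T|$ points of $T$.

**Lemma 6.2.** *Every nonempty finite $S\subseteq\mathbb Z^d$ has a $\sigma$-spread subset with $\sigma=(2/|S|)^{1/d}$.*

*Proof.* Choose an affine subspace $L\subseteq\mathbb Q^d$ of least dimension such that $|S\cap L|\ge\sigma^{d-\dim L}|S|$. The whole space qualifies. A point does not, since $\sigma^d|S|=2$. Let $T=S\cap L$, and let $w$ be a nonzero integer direction of $L$.

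A level set of a form that is nonzero at $w$ cuts $L$ in dimension $\dim L-1$. By minimality, it contains fewer than $\sigma^{d-\dim L+1}|S|\le\sigma|T|$ points of $T$. ∎

**Lemma 6.3.** *If $T$ is $\sigma$-spread, then $\mathcal R(T)\le K\sigma^{2d}|T|$.*

*Proof.* Scale the witness $w$ so that its entries have greatest common divisor one. Then $\Delta w\not\equiv0\pmod p$. By (3), some $e\in E$ has $\pi_ew\not\equiv0\pmod p$. Define
$$\hat T_\theta(\xi)=\frac1{|T|}\sum_{a\in T}\exp(2\pi\mathrm i\,\theta\xi a)$$
and
$$\Phi_\theta(X)=\frac1{|T|}\sum_{a\in T}\Phi(a\theta+X)=\sum_{\xi\in\Xi}\hat\Phi(\xi)\,\hat T_\theta(\xi)\,\chi_\xi(X).$$
The function $\Phi_\theta$ is nonnegative with integral one, and
$$\frac1{|T|}\sum_{a\in T}\Psi(a\theta+X)=\Phi_\theta(X)-\sum_{z\in\mathcal N}\Phi_\theta(X-z)-\delta. \tag{5}$$

Call $\xi\in\Xi$ *large* for $\theta$ if $|\hat T_\theta(\xi)|>\varepsilon$. A *chain* is a sequence $\xi_1,\dots,\xi_j$ in $\Xi$ such that each $\xi_iw$ lies outside the rational span of the columns of $\xi_1,\dots,\xi_{i-1}$. Call $\theta$ *bad* if some chain of length $2d$ consists of large matrices, and *good* otherwise.

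*Bad rows are rare.* Fix a chain and an index $i$. There is an integer row $\eta$ with $\eta\xi_l=0$ for $l<i$ and $\eta\xi_iw\ne0$. For $t\in\mathbb T$, replacing $\theta$ by $\theta+t\eta$ preserves the uniform distribution. It also preserves $\hat T_\theta(\xi_l)$ for $l<i$. For every fixed $\theta$, spreadness gives
$$\int_{\mathbb T}|\hat T_{\theta+t\eta}(\xi_i)|^2\,dt\ \le\ \frac{|\{(a,a')\in T^2:\eta\xi_ia=\eta\xi_ia'\}|}{|T|^2}\ \le\ \sigma.$$
By Markov's inequality,
$$\Pr_\theta[\xi_1,\dots,\xi_i\text{ are large}]\le\frac{\sigma}{\varepsilon^2}\,\Pr_\theta[\xi_1,\dots,\xi_{i-1}\text{ are large}].$$
There are at most $|\Xi|^{2d}$ chains of length $2d$. So $\theta$ is bad with probability at most $K\sigma^{2d}$.

*Good rows contribute nothing.* Let $\theta$ be good, and take a maximal chain of large matrices. Its length is less than $2d$, so its columns span a space $Y\subseteq\mathbb Q^I$ of dimension less than $J$. By maximality, $\xi w\in Y$ for every large $\xi$.

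Choose a nonzero integer row $\lambda$ that is supported on $\{e\}\times\{1,\dots,J\}$ and vanishes on $Y$. Scale it so that its entries have greatest common divisor one, and put $z=w\lambda/p\in\mathbb G$. Both $\pi_ew$ and $\lambda$ are nonzero modulo the prime $p$, so $z\in\mathcal N$. For large $\xi$ we have $\chi_\xi(z)=\exp(2\pi\mathrm i\,\lambda\xi w/p)=1$. Hence, for all $X$,
$$|\Phi_\theta(X)-\Phi_\theta(X-z)|\le2\varepsilon|\Xi|=\delta.$$
It follows that (5) is nonpositive everywhere.

For bad $\theta$, the positive part of (5) is at most $\Phi_\theta$, so its integral is at most one. Averaging over $\theta$ and multiplying by $|T|$ proves the lemma. ∎

**Lemma 6.4.** *Every finite $S\subseteq\mathbb Z^d$ satisfies $\mathcal R(S)\le8K$.*

*Proof.* Repeatedly remove a subset given by Lemma 6.2. If $T$ is removed when $s$ points remain, then Lemma 6.3 gives
$$\mathcal R(T)\le\frac{4K|T|}{s^2}\le4K\sum_{n=s-|T|+1}^{s}\frac1{n^2}.$$
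Since $\mathcal R$ is subadditive on disjoint unions, $\mathcal R(S)\le4K\sum_{n\ge1}n^{-2}\le8K$. ∎

### 6.4. Proof of Theorem 5.1

Let $P=\{\alpha\in A:h(\alpha)\in C\}$. We may assume that $P\neq\emptyset$, and we regard $S=h(P)$ as a subset of $\mathbb Z^d$. A linear form in $h(\alpha)$ is a sum of functions of single variables, and hence a linear form in $\mu(\alpha)$. By Lemma 3.2, $Z_u(P)$ has a formulation with $r\le\operatorname{xc}(Z_u(A))$ inequalities.

Fix $\theta$ and $X$. For $\alpha\in P$,
$$F(h(\alpha)\theta+X)=\sum_{e\in E}F_e\big(\pi_eh(\alpha)\,\theta+\pi_eX\big).$$
Since $\pi_eh(\alpha)$ depends only on $\alpha_{|e}$, this is a linear form in $\mu(\alpha)$. It is nonnegative for all $\alpha\in P$, so its minimum on $Z_u(P)$ is zero.

For each $a\in S$, choose $\alpha\in P$ with $h(\alpha)=a$. Apply Lemma 2.1 at the point $u(\alpha)\mu(\alpha)$ and divide by $u(\alpha)$. This gives nonnegative functions $y_i$ and $b_i$ with
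$$F(a\theta+X)=\sum_{i=1}^ry_i(\theta,X)\,b_i(a)\qquad\text{for all }a\in S,\ \theta\in\mathbb T^I,\ X\in\mathbb G.$$
Discard the terms with $b_i=0$, and rescale the others so that $\max_Sb_i=1$. Then $y_i\le F_{\max}$, and therefore
$$\sum_{a\in S}\Psi(a\theta+X)F(a\theta+X)\le F_{\max}\sum_i\Big(\sum_{a\in S}b_i(a)\Psi(a\theta+X)\Big)_+.$$

Integrate over $\theta$ and $X$. By (4) and translation invariance, the left side gives at least $|S|/4$. Each $b_i$ is a convex combination of indicator functions of subsets of $S$. By convexity and Lemma 6.4, the right side gives at most $8KF_{\max}r$. Thus
$$r\ge\frac{|S|}{32KF_{\max}}.\qquad∎$$

## 7. Applications

### 7.1. Resource Delivery with Bounded Shipments

The delivery query of [CCNR24] joins factories $f$, warehouses $w$, buyers $b$ and objects $o$. After quantities and costs are projected out of the tables, it is the four-cycle $f,w,b,o$. It can have $\Theta(N^2)$ answers, and each weight expression of the delivery program lies within an atom. Suppose that all deliveries have a common upper bound.

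**Corollary 7.1.** *For the four-cycle, $\operatorname{xc}_Q(N)$ is $\Omega(N^{3/2})$ and $O(N^{3/2}\log^5N)$.*

*Proof.* Every split has a bag with at least three variables. So Lemma 5.5 applies to $S=\mathbb Q^4$ with $m=2$ and $d=3$.

For the upper bound, partition the answers by degrees as in Theorem 5.7. Within a part, the projection on three consecutive variables $v',v,v''$ has size $O(N^{2-x_v})$, and also size $O(N^{1+x_{v'}})$. If $x_f,x_b\ge1/2$, use the bags $\{o,f,w\}$ and $\{w,b,o\}$. Otherwise use $\{f,w,b\}$ and $\{f,o,b\}$. In both cases the projections have size $O(N^{3/2})$, and Theorem 4.2 applies. ∎

### 7.2. Star and Path Patterns

For a star with $\ell$ edges, $\mathrm{sw}(Q)=\lceil\ell/2\rceil$. Dividing the edges evenly gives the upper bound. Taking $x=1$ on the leaves and $x=0$ on the center gives the lower bound.

For a path $v_0,\dots,v_\ell$ with $\ell$ odd, $\mathrm{sw}(Q)=t$, where $t=(\ell+3)/4$. Every split has a bag with at least $(\ell+3)/2$ variables, so $x\equiv1/2$ gives the lower bound.

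For the upper bound, fix $x$ and let $a_i$ and $b_i$ be the costs of $\{v_0,\dots,v_i\}$ and $\{v_i,\dots,v_\ell\}$. The perfect matching of the path shows that $\operatorname{cost}_x(V)\le(\ell+1)/2$. Hence $a_{i+1}+b_i\le\operatorname{cost}_x(V)+1\le2t$. Since $a_0,b_\ell\le1\le t$, the last index $i$ with $a_i\le t$ also has $b_i\le t$.

By Theorem 5.7, these are the exact worst-case exponents with capacities. Without capacities, both families have factorized interpretations of linear size.

### 7.3. Degree Sequences of Hypergraphs

The convex hull of the degree sequences of simple $k$-uniform hypergraphs on $n$ vertices is
$$\mathcal D_k(n)=\sum_{U\subseteq\{1,\dots,n\},\ |U|=k}[0,\mathbf 1_U].$$

**Corollary 7.2.** *For fixed $k\ge2$, $\operatorname{xc}(\mathcal D_k(n))$ is $\Omega(n^{\lceil k/2\rceil})$ and $O(n^{\lceil k/2\rceil}\log^2n)$.*

*Proof.* Choose disjoint classes $D_1,\dots,D_k$ of size $\lfloor n/k\rfloor$. The quantities $|U\cap D_i|-|U|/k$ are linear in $\mathbf 1_U$, and they all vanish exactly when $U$ is a transversal. As in Lemma 3.2, some face of $\mathcal D_k(n)$ is a translate of $Z(D_1\times\dots\times D_k)$ for the query with $k$ unary atoms. Corollary 5.3 gives the lower bound.

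For the upper bound, cut each $U$ into its $\lceil k/2\rceil$ smallest elements and the rest. Take a balanced binary tree with ordered leaves $1,\dots,n$. At each inner node, pair every $\lceil k/2\rceil$-set whose maximum is in the left subtree with every $\lfloor k/2\rfloor$-set whose minimum is in the right subtree. Each $U$ occurs in exactly one of these products, and each half-set occurs in $O(\log n)$ of them. The degrees contributed by a product are linear in its row and column sums. Apply Lemma 4.1 to each product and take the Minkowski sum. ∎

## 8. Conclusion and future work

Capacities on individual answers leave room for factorization, but the saving is at most a square root, up to logarithmic factors. Splits are optimal within a logarithmic factor on product answer sets. Together with degree partitioning, they give the optimal worst-case exponent for Berge-acyclic queries.

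For general join queries, we have bounded the exponent between $\mathsf{AGM}(Q)/2$ and $\mathsf{AGM}(Q)$ without determining it. Our lower bounds concern exact linear formulations and leave semidefinite and approximate ones open. It would also be useful to remove the dependence on bit length for the product capacities of Section 4.2.
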